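# GP-UCB Is Nearly Optimal Only Among Deterministic Algorithms in High-Dimensional Noise-Free Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noise-free Gaussian process (GP) bandit problem with the squared exponential kernel, the cumulative regret of GP-UCB is known to be bounded by a constant. We ask how large this constant is on $[0,1]^d$, and whether another algorithm has a smaller one. Let $S_\alpha$ be the largest value of $\sum_j\lambda_j^\alpha$, where the $\lambda_j$ are the Mercer eigenvalues of the one-dimensional kernel under some probability measure. We show that the constant of GP-UCB is $S_{1/3}^{3d/2}$ up to a polynomial in $d$, and that no deterministic algorithm improves on it by more than a factor $O(d^{3/4})$. In contrast, for every lengthscale, a randomized algorithm has exponentially smaller regret. For lengthscales above an absolute constant, the optimal randomized constant is $S_{1/2}^d$ up to a polynomial, which is at most the square root of the deterministic one. For lengthscale $\sqrt d$, the two constants are $e^{\Theta(d^{2/3})}$ and $d^{O(1)}e^{\sqrt d/2}$.

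## 1 Introduction

In the noise-free GP bandit problem, a learner maximizes an unknown function from a reproducing kernel Hilbert space (RKHS) by observing its exact values. Iwazaki (2025) proved that the GP upper confidence bound algorithm (GP-UCB) has $O(1)$ cumulative regret for the squared exponential (SE) kernel. The dependence on the horizon is therefore settled, and the whole cost of learning lies in a constant that depends on the dimension $d$ and the lengthscale $\ell$. In that analysis, the constant is inherited from an information gain bound whose dependence on $d$ is unspecified.

The same paper classifies regret guarantees as deterministic or probabilistic, and in its comparison the best rates are attained deterministically. This might suggest that randomization has nothing to offer when observations are exact. We show that the two types of guarantee differ exponentially once the constant is computed.

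**Contributions.** Table 1 summarizes the results.

- We determine the worst-case regret of GP-UCB on the cube up to a factor $O(d^{3/4})$, and show that it is optimal among deterministic algorithms to the same precision (Theorem 1). The main tool is a bound on sums of posterior standard deviations that tensorizes with no loss (Lemma 5).
- We construct a randomized algorithm whose regret is exponentially smaller in $d$, for every fixed lengthscale (Theorem 2).
- For large lengthscales, including $\ell=\sqrt d$ in high dimension, we determine the randomized minimax regret up to a polynomial in $d$ (Theorem 3).

The randomized algorithms are information-theoretic constructions. They rely on exact observations and are not computationally efficient.

**Related works.** GP-UCB is due to Srinivas et al. (2010). Noise-free guarantees for it and for other algorithms were developed by Bull (2011), Lyu et al. (2019), Salgia et al. (2024), Iwazaki and Takeno (2025), and Iwazaki (2025), which is the closest work. Liu (2027) extends bounded regret to the critical Matérn smoothness, and Janz et al. (2026) find the sharp order of the information gain. These results treat $d$ as fixed. Huang et al. (2021) show that optimism is suboptimal for certain non-convex classes of polynomial rewards. Our class is a ball in a Hilbert space, for which the confidence intervals of GP-UCB were designed.

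Randomization is also studied in information-based complexity. Mathé (1991) and Kunsch (2018) obtain a Monte Carlo gain for uniform approximation in Hilbert spaces, using Gaussian linear measurements in place of function values. Krieg (2026) bounds the possible gain for optimization over any convex symmetric class, and constructs special classes on which it is large. These works do not charge regret for the measurements. To our knowledge, neither the growth rate of the regret constant in $d$ nor a separation between deterministic and randomized regret was known for the SE kernel.

**Table 1.** Cumulative regret for the SE kernel. The first three rows treat $d$ as fixed. The others concern the infinite horizon on $[0,1]^d$ and omit polynomial factors in $d$. The bases are defined in Eq. (1). D denotes deterministic algorithms, and P denotes randomized algorithms with expected regret.

| Result | Regret | Lengthscale | Type |
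|---|---|---|---|
| GP-UCB (Lyu et al., 2019) | $O(\sqrt{T\ln^dT})$ | fixed | D |
| Phased elimination (Iwazaki and Takeno, 2025) | $O(\ln T)$ | fixed | D |
| GP-UCB (Iwazaki, 2025) | $O(1)$ | fixed | D |
| **GP-UCB and lower bound (Theorem 1)** | $\Lambda_{\rm det}^d$ | all | D |
| **Algorithm 1 (Theorem 2)** | $\Gamma^d$ with $\Gamma<\Lambda_{\rm det}$ | all | P |
| **Algorithm 1 (Theorem 3)** | $\Lambda_{\rm ran}^d\le\Lambda_{\rm det}^{d/2}$ | $\ell\ge\ell_0$ | P |
| **Lower bound (Theorem 3)** | $\Lambda_{\rm ran}^d$ | all | P |

## 2 Preliminaries

**Noise-free GP bandit problem.** Let $\mathcal X=[0,1]^d$ and $k(x,y)=\exp(-|x-y|^2/(2\ell^2))$. Let $\mathcal H$ be the RKHS of $k$, and write $k_x=k(x,\cdot)$. At step $t$, the learner chooses $x_t\in\mathcal X$ and observes $f(x_t)$. We assume $\|f\|_k\le1$. A known norm bound $B$ multiplies all regrets by $B$. The total regret is
$$R_\infty=\sum_{t\ge1}\Big(\max_{\mathcal X}f-f(x_t)\Big).$$
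Let $\mathcal R^{\rm det}$ be the infimum of $\sup_fR_\infty$ over deterministic algorithms. Let $\mathcal R^{\rm ran}$ be the infimum of $\sup_f\mathbb ER_\infty$ over measurable randomized algorithms.

**Gaussian process model and GP-UCB.** For $\mathbf X_t=(x_1,\dots,x_t)$, let $\Pi_t$ be the orthogonal projection onto the span of $k_{x_1},\dots,k_{x_t}$. The posterior mean and standard deviation are
$$\mu(\cdot\,;\mathbf X_t)=\Pi_tf,\qquad\sigma(x;\mathbf X_t)=\|(I-\Pi_t)k_x\|_k.$$
Cauchy–Schwarz gives $|f-\mu|\le\sigma$. GP-UCB takes $x_t$ to be a maximizer of $\mu(\cdot\,;\mathbf X_{t-1})+\sigma(\cdot\,;\mathbf X_{t-1})$, so its regret at step $t$ is at most $2\sigma(x_t;\mathbf X_{t-1})$. We write $\mathcal R^{\rm UCB}$ for its largest total regret over objectives and tie-breaking rules.

**Spectral quantities.** For a probability measure $\rho$ on $\mathcal X$, the operator $\Sigma_\rho=\int k_x\otimes k_x\,\rho(dx)$ on $\mathcal H$ has trace one. Its nonzero eigenvalues are the Mercer eigenvalues of $k$ under $\rho$. For $\alpha\in(0,1)$ we define, **in dimension one**,
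$$S_\alpha=\sup_\rho\operatorname{tr}\Sigma_\rho^\alpha,\qquad\Lambda_{\rm det}=S_{1/3}^{3/2},\qquad\Lambda_{\rm ran}=S_{1/2}.\tag{1}$$
These numbers depend on $\ell$ but not on $d$, and they exceed one. Hölder's inequality gives $\sum_j\lambda_j^{1/2}\le(\sum_j\lambda_j^{1/3})^{3/4}$ when $\sum_j\lambda_j=1$. Hence $\Lambda_{\rm ran}^2\le\Lambda_{\rm det}$.

**Conventions.** Fix any $\ell_{\min}>0$. Unless stated otherwise, the results hold for all $d\ge1$ and $\ell\ge\ell_{\min}$. The constants $c,C>0$ depend only on $\ell_{\min}$ and may change from line to line. In particular, $\ell$ may grow with $d$.

In all proofs we translate and rescale so that
$$\mathcal X=[-h,h]^d,\qquad h=\frac1{2\ell},\qquad k(x,y)=e^{-|x-y|^2/2}.$$
Then $\|k_x-k_y\|_k\le|x-y|$, so every objective is $1$-Lipschitz and bounded by one.

## 3 Sharp Regret Constants for Deterministic and Randomized Algorithms

**Theorem 1 (Regret constant of GP-UCB).** *We have*
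$$c\,d^{-3/4}\Lambda_{\rm det}^d-1\le\mathcal R^{\rm det}\le\mathcal R^{\rm UCB}\le2\Lambda_{\rm det}^d.$$

**Theorem 2 (Exponential gain at every lengthscale).** *For every $\ell$ there is $\Gamma<\Lambda_{\rm det}$, independent of $d$, such that $\mathcal R^{\rm ran}\le Cd^5\,\Gamma^d$.*

**Theorem 3 (Randomized regret constant).** *There is an absolute constant $\kappa$ such that*
$$c\,d^{-3}\Lambda_{\rm ran}^d-1\le\mathcal R^{\rm ran}\le Cd^5\big(\Lambda_{\rm ran}^d+e^{\kappa d/\ell^2}\big).$$
*Moreover, there is an absolute constant $\ell_0$ such that $\mathcal R^{\rm ran}\le Cd^5\Lambda_{\rm ran}^d$ whenever $\ell\ge\ell_0$.*

The next statement makes the bases explicit. Lengthscales of order $\sqrt d$ are the choice advocated for high-dimensional Bayesian optimization by Hvarfner et al. (2024).

**Corollary 4.** *Uniformly in $d\ge2$ and $\ell\ge1$,*
$$\ln(1+\mathcal R^{\rm UCB})=\frac{3d}{2(2\ell)^{2/3}}+O\Big(\frac d{\ell^{4/3}}+\ln d\Big),\qquad\ln(1+\mathcal R^{\rm ran})=\frac d{2\ell}+O\Big(\frac d{\ell^2}+\ln d\Big).$$
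*The first formula also holds for $\mathcal R^{\rm det}$. In particular:*

- *If $\ell=\sqrt d$, then $\mathcal R^{\rm UCB}=\exp\big(\tfrac32(d/2)^{2/3}+O(d^{1/3})\big)$ and $\mathcal R^{\rm ran}=\exp\big(\tfrac12\sqrt d+O(\ln d)\big)$ as $d\to\infty$.*
- *If $\ell=d$, then $\mathcal R^{\rm det}=e^{\Theta(d^{1/3})}$, whereas $\mathcal R^{\rm ran}=O(d^5)$.*

**Proof sketch.** Consider $N$ eigenvalues of size about $\lambda$. After $N/2$ queries, some point still has posterior standard deviation of order $\sqrt{N\lambda}$. Against a deterministic learner, an adversary can place a peak of that height there. The resulting regret is of order $N^{3/2}\lambda^{1/2}=(N\lambda^{1/3})^{3/2}$, which explains $\Lambda_{\rm det}$. The matching upper bound is the case $\alpha=1/3$ of the following lemma.

**Lemma 5 (Posterior standard deviation bound).** *Let $\alpha\in(0,1)$ and $q=2\alpha/(1-\alpha)$. Every sequence in $\mathcal X$ satisfies*
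$$\sum_{t\ge1}\sigma(x_t;\mathbf X_{t-1})^q\le S_\alpha^{d/(1-\alpha)}.$$

A randomized learner can estimate the interpolation error by Monte Carlo and hope to gain a factor $\sqrt N$. This would give regret $N\lambda^{1/2}$, which explains $\Lambda_{\rm ran}$.

There are two obstacles. First, a query at a random point can cost constant regret. We avoid this cost by analytic continuation: a value at any point, even a complex one, can be computed from polynomially many queries next to the current best point. Second, the natural estimators have exponentially large variance. For Theorem 2, a fixed product density reduces the variance enough to retain an exponential gain. For Theorem 3, we learn a sampling density from a pilot sample, and its normalized variance is bounded by an absolute constant. Appendix A contains the full proofs.

**The role of the domain.** Analytic continuation needs room around the current best point. Without it, the gain can disappear.

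**Proposition 6.** *There is a finite set $\mathcal X'\subset\mathcal X$ on which every randomized algorithm has worst-case expected total regret at least $c\,d^{-3/4}\Lambda_{\rm det}^d-1$.*

Thus a finite subset of the cube can be exponentially harder than the cube. By Lemma 5, GP-UCB has regret at most $2\Lambda_{\rm det}^d$ on every compact subset. It is therefore nearly optimal, even among randomized algorithms, if the worst case is also taken over the domain.

### 3.1 Proof of Lemma 5

We first identify the measure that maximizes $\operatorname{tr}\Sigma_\rho^\alpha$. The optimality condition below is an infinite-dimensional instance of the equivalence theorem of Kiefer (1974). Deducing tensorization from such a condition is a standard argument in channel coding (Gallager, 1965).

**Lemma 7 (Optimal design).** *Let $\alpha\in(0,1)$. Then*
$$S_\alpha\le\sum_{i\ge0}(h^{2i}/i!)^\alpha,\tag{2}$$
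*and the supremum in Eq. (1) is attained by some $\rho_1$. Let $(e_j)$ be any orthonormal eigenbasis of $\Sigma_{\rho_1}$, with eigenvalues $\lambda_j$. For $J=(j_1,\dots,j_d)$, put $e_J=\bigotimes_ie_{j_i}$ and $\lambda_J=\prod_i\lambda_{j_i}$. These are the eigenpairs of $\Sigma_\rho$ for $\rho=\rho_1^{\otimes d}$. All $\lambda_J$ are positive, and*
$$\sum_J\lambda_J^\alpha=S_\alpha^d,\qquad\sup_{x\in\mathcal X}\sum_J\lambda_J^{\alpha-1}e_J(x)^2\le S_\alpha^d.\tag{3}$$
*Every probability measure $\rho'$ on $\mathcal X$ satisfies $\operatorname{tr}\Sigma_{\rho'}^\alpha\le S_\alpha^d$.*

**Proof of Lemma 7.** We use two elementary facts. By Jensen's inequality, $\operatorname{tr}\Sigma^\alpha\le\sum_i\langle u_i,\Sigma u_i\rangle^\alpha$ for every positive operator $\Sigma$ and orthonormal basis $(u_i)$. By a change of variables, there is $c_\alpha>0$ such that
$$u^\alpha=c_\alpha\int_0^\infty\ln(1+u/s)\,s^{\alpha-1}ds\qquad(u\ge0).\tag{4}$$

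Let $d=1$. The functions $u_i(x)=e^{-x^2/2}x^i/\sqrt{i!}$, $i\ge0$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). For every $\rho$ we have $\langle u_i,\Sigma_\rho u_i\rangle\le h^{2i}/i!$, which proves Eq. (2).

By the min–max principle, the $(j+1)$-th eigenvalue of $\Sigma_\rho$ is at most $\sum_{i\ge j}h^{2i}/i!$. The $\alpha$-th powers of these bounds are summable. Also, $\rho\mapsto\Sigma_\rho$ is continuous from the weak topology to the operator norm. Hence $\operatorname{tr}\Sigma_\rho^\alpha$ is continuous in $\rho$ and attains its maximum at some $\rho_1$.

Write $\Sigma=\Sigma_{\rho_1}$. Comparing $\rho_1$ with $(\rho_1+t\delta_x)/(1+t)$ gives
$$\operatorname{tr}(\Sigma+t\,k_x\otimes k_x)^\alpha-\operatorname{tr}\Sigma^\alpha\le\big((1+t)^\alpha-1\big)S_\alpha.$$
By Eq. (4) and the determinant formula for a rank-one update, the left side equals
$$c_\alpha\int_0^\infty\ln\Big(1+t\sum_j\frac{e_j(x)^2}{\lambda_j+s}\Big)s^{\alpha-1}ds.$$
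Divide by $t$ and let $t\downarrow0$. Monotone convergence and the derivative of Eq. (4) yield $\sum_j\lambda_j^{\alpha-1}e_j(x)^2\le S_\alpha$. A term with $\lambda_j=0$ and $e_j(x)\ne0$ would be infinite, so every $\lambda_j$ is positive. Taking products gives Eq. (3) in dimension $d$.

Finally, let $m_J=\int e_J^2\,d\rho'$. Hölder's inequality and Eq. (3) give
$$\operatorname{tr}\Sigma_{\rho'}^\alpha\le\sum_Jm_J^\alpha\le\Big(\sum_Jm_J\lambda_J^{\alpha-1}\Big)^\alpha\Big(\sum_J\lambda_J^\alpha\Big)^{1-\alpha}\le S_\alpha^d.\qquad\square$$

**Proof of Lemma 5.** Like Iwazaki (2025), we compare noise-free variances with regularized ones. Here we weight the queries and integrate over all regularization levels.

Fix $T$ and write $\sigma_t=\sigma(x_t;\mathbf X_{t-1})$. Deleting points with $\sigma_t=0$ does not change the other terms, so assume there are none. Put
$$A=\sum_{t\le T}\sigma_t^q,\qquad p_t=\sigma_t^q/A,\qquad G=\big[\sqrt{p_tp_{t'}}\,k(x_t,x_{t'})\big]_{t,t'\le T}.$$
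The matrix $G$ has the same nonzero eigenvalues as $\Sigma_{\rho'}$ for $\rho'=\sum_tp_t\delta_{x_t}$.

The $t$-th pivot of a positive definite matrix $M$ is the minimum of $y^\top My$ over vectors with $y_t=1$ and $y_{t+1}=\dots=y_T=0$. The product of the pivots is $\det M$. The pivots of $G$ are $p_t\sigma_t^2$, so those of $I+G/s$ are at least $1+p_t\sigma_t^2/s$. Therefore
$$\sum_t\ln(1+p_t\sigma_t^2/s)\le\ln\det(I+G/s)\qquad(s>0).$$
Integrating as in Eq. (4) gives $\sum_t(p_t\sigma_t^2)^\alpha\le\operatorname{tr}G^\alpha$, a special case of the inequality of Weyl (1949). Since $(q+2)\alpha=q$, the left side equals $A^{1-\alpha}$. The right side is at most $S_\alpha^d$ by Lemma 7. Let $T\to\infty$. $\square$

## 4 Discussion

Three questions remain open.

- **The randomized base for short lengthscales.** For $\ell<\ell_0$, we only show that the exponential growth rate of $\mathcal R^{\rm ran}$ lies between $\Lambda_{\rm ran}$ and $\Gamma<\Lambda_{\rm det}$. The threshold comes from the cost of the pilot sample. We have not optimized it, and the proof gives a very large value, of order $10^8$.
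- **Limited precision.** Algorithm 1 uses high-order finite differences, which amplify observation errors. Deterministic algorithms may use the same device, and Theorem 1 shows that it does not change their exponential rate. We do not know how much of the gain from randomization a numerically stable algorithm can keep.
- **Other kernels.** For any kernel and domain, the proof of Lemma 5 bounds the regret of GP-UCB by $2(\sup_\rho\operatorname{tr}\Sigma_\rho^{1/3})^{3/2}$. Our randomized algorithms need analyticity, so they do not decide whether a similar separation holds for products of one-dimensional Matérn kernels.

## 5 Conclusion

The bounded regret of noise-free GP-UCB grows exponentially with the dimension, and its base is the solution of a one-dimensional design problem. That base is optimal for deterministic algorithms. Randomized algorithms have a strictly smaller base at every lengthscale. For large lengthscales, their optimal base is given by the same design problem with exponent $1/2$ in place of $1/3$.

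## References

- V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.
- R. Bell and T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 1980.
- A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 2023.
- R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory*, 1965.
- S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity*, 1992.
- T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
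- C. Hvarfner, E. Hellsten, and L. Nardi. Vanilla Bayesian optimization performs great in high dimensions. *ICML*, 2024.
- S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *NeurIPS*, 2025. arXiv:2502.19006.
- S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: Optimality for noiseless reward, RKHS norm, and non-stationary variance. *ICML*, 2025.
- S. Janson. On hypercontractivity for multipliers on orthogonal polynomials. *Ark. Mat.*, 1983.
- D. Janz, A. Akhavan, and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Ann. Statist.*, 1974.
- D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.
- R. Kunsch. Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods. *J. Complexity*, 2018.
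- F. Kuo, G. Wasilkowski, and H. Woźniakowski. Multivariate $L_\infty$ approximation in the worst case setting over reproducing kernel Hilbert spaces. *J. Approx. Theory*, 2008.
- Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2027.
- Y. Lyu, Y. Yuan, and I. Tsang. Efficient batch black-box optimization with deterministic regret bounds. arXiv preprint, 2019.
- P. Mathé. Random approximation of Sobolev embeddings. *J. Complexity*, 1991.
- E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- S. Salgia, S. Vakili, and Q. Zhao. Random exploration in Bayesian optimization: Order-optimal regret and computational efficiency. *ICML*, 2024.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 2006.
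- J. Vybíral. Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. *J. Complexity*, 2014.
- H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. *PNAS*, 1949.

## Appendix A: Proofs for Section 3

### A.1 Proofs of Theorem 1 and Proposition 6

All lower bounds use one block of nearly equal eigenvalues.

**Lemma 8.** *Let $\alpha\in\{1/3,1/2\}$, and take the eigenpairs of Lemma 7. There are $\lambda\ge e^{-Cd}$ and a set $\mathcal J$ of $N\ge1$ indices such that*
$$\lambda\le\lambda_J\le e\lambda\quad(J\in\mathcal J),\qquad N\lambda^\alpha\ge c\,d^{-1/2}S_\alpha^d,\qquad N\lambda\le1.$$

*Proof.* Draw $j$ with probability $\lambda_j^\alpha/S_\alpha$, and put $L=\ln(1/\lambda_j)\ge0$. By Eq. (2), $\mathbb Ee^{\alpha L/2}\le S_{\alpha/2}\le C$. Thus $L$ has mean and variance at most $C$.

Now draw $J$ with probability $\lambda_J^\alpha/S_\alpha^d$. Then $\ln(1/\lambda_J)$ is a sum of $d$ independent copies of $L$. By Chebyshev's inequality, it lies within $C\sqrt d$ of its mean with probability at least $1/2$. Hence some interval $[u,u+1]\subset[0,Cd]$ has probability at least $c/\sqrt d$. Take the corresponding indices and $\lambda=e^{-u-1}$. The bound $N\lambda\le1$ holds because the eigenvalues sum to one. $\square$

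**Proof of Theorem 1.** The upper bound follows from Lemma 5 with $\alpha=1/3$.

For the lower bound, we combine the classical eigenvalue-tail bound (see Kuo et al., 2008) with a fooling function (see Novak, 1988). Apply Lemma 8 with $\alpha=1/3$. Put $n=\lfloor N/2\rfloor$ and $\omega=\sqrt{N\lambda/2}\le1$. The operator $\Sigma_\rho$ dominates $\lambda$ times a projection of rank $N$. For any $n$ points, therefore,
$$\max_x\sigma^2(x;\mathbf X_n)\ge\int\sigma^2(x;\mathbf X_n)\,\rho(dx)=\operatorname{tr}\big((I-\Pi_n)\Sigma_\rho\big)\ge(N-n)\lambda\ge\omega^2.\tag{5}$$

Let $\mathbf X_n$ be the first $n$ queries of a deterministic algorithm when all observations are zero, and let $x$ maximize $\sigma(\cdot\,;\mathbf X_n)$. The function $f=(I-\Pi_n)k_x/\sigma(x;\mathbf X_n)$ has norm one, vanishes on $\mathbf X_n$, and satisfies $f(x)\ge\omega$. The algorithm makes the same first $n$ queries on $f$. Its regret is at least
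$$n\omega\ge\frac{N\omega}2-1=2^{-3/2}(N\lambda^{1/3})^{3/2}-1\ge c\,d^{-3/4}\Lambda_{\rm det}^d-1.\qquad\square$$

**Proof of Proposition 6.** Keep $n$ and $\omega$ as above. Let $\mathcal X'$ consist of $n+1$ points whose Gram determinant is maximal. This determinant equals the posterior variance of any one point given the other $n$, multiplied by the Gram determinant of those $n$ points. By maximality and Eq. (5), each such variance is at least $\omega^2$. So for each $x\in\mathcal X'$ there is a unit-norm function $f_x$ with $f_x(x)\ge\omega$ that vanishes on the rest of $\mathcal X'$.

Choose $x$ uniformly and fix the algorithm's random seed. Until it queries $x$, the algorithm follows its trajectory for zero observations. On average over $x$, it makes at least $n/2$ queries before reaching $x$, and each costs at least $\omega$. The average regret is at least $n\omega/2$. $\square$

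### A.2 Proof of the lower bound in Theorem 3

We use a Gaussian prior, as in the Monte Carlo lower bounds of Heinrich (1992). Repeating a good algorithm makes its failure probability very small. We show that this contradicts the Gaussian tail of the posterior.

*Step 1: the prior.* Apply Lemma 8 with $\alpha=1/2$. Let $g=\sum_{J\in\mathcal J}\xi_Je_J$, where $\xi$ is standard Gaussian in $\mathbb R^N$, and put $s=\sqrt{N\lambda}$. By Eq. (3) and Lemma 8,
$$\operatorname{Var}g(x)\le(e\lambda)^{1/2}S_{1/2}^d\le C\sqrt d\,s^2.$$
Since $\lambda\ge e^{-Cd}$, the cube has a $\sqrt\lambda$-net with at most $e^{Cd^2}$ points. The function $g$ is $|\xi|$-Lipschitz, and $\mathbb E|\xi|\sqrt\lambda\le s$. The Gaussian maximal inequality on the net gives
$$\mathbb E\|g\|_\infty\le As,\qquad\text{where }A=Cd^{5/4}\ge1.$$
Let $\zeta$ be standard normal. Choose an integer $r\le Cd^{5/2}$ such that
$$2^{1-r}<\tfrac12\,\mathbb P(\zeta>10A).\tag{6}$$
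If $N<2r$, Lemma 8 gives $S_{1/2}^d\le Cd^3$, and the claimed bound is trivial for small $c$. Otherwise put $n=\lfloor N/(2r)\rfloor\ge N/(4r)$.

*Step 2: repetition.* Take an algorithm whose worst-case expected total regret is at most $R$, where $0<R<\infty$. Run it $r$ times independently on $g/(2\sqrt N)$, for $n$ steps each time. On observations that fit no function in the unit ball, its behavior may be defined arbitrarily. Let $Y$ be the largest value of $g$ at the queried points.

If $|\xi|^2\le4N$, the objective has norm at most one. By Markov's inequality, the best query of a single run then has regret above $2R/n$ with probability at most $1/2$. Also, $\mathbb P(|\xi|^2>4N)\le e^{-N/2}\le2^{-r}$. Hence
$$\mathbb P\big(\max g-Y>4\sqrt N\,R/n\big)\le2^{1-r}.\tag{7}$$

*Step 3: the posterior.* Let $\mathcal F$ be generated by the seeds and the observations. Each observation is a linear functional of $\xi$ chosen from the past. Given $\mathcal F$, the vector $\xi$ is therefore Gaussian, and its covariance is a projection of rank at least $N-rn\ge N/2$.

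As in Eq. (5), the $\rho$-average of the conditional variance of $g(x)$ is at least $s^2/2$. We can thus choose an $\mathcal F$-measurable point $\bar x$, from a countable dense set, at which the conditional standard deviation is at least $s/2$.

Let $U=\mathbb E[\|g\|_\infty\mid\mathcal F]$. Then $Y\le U$ and $\mathbb E[g(\bar x)\mid\mathcal F]\ge-U$. Moreover, $U\le2As$ with probability at least $1/2$. On that event, suppose that $g(\bar x)$ exceeds its conditional mean by more than $10A$ conditional standard deviations. Then $g(\bar x)-Y>5As-4As\ge s$. Consequently,
$$\mathbb P(\max g-Y>s)\ge\tfrac12\,\mathbb P(\zeta>10A).$$
By Eqs. (6) and (7), this forces $s<4\sqrt N\,R/n$. Therefore
$$R>\frac{n\sqrt\lambda}4\ge\frac{N\sqrt\lambda}{16r}\ge c\,d^{-3}\Lambda_{\rm ran}^d.\qquad\square$$

### A.3 Exploration by analytic continuation

**Complex representation.** Let $\gamma$ be the measure on $\mathbb C^d$ with density $\pi^{-d}e^{-|z|^2}$, and write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. The monomials $z^{\mathbf i}/\sqrt{\mathbf i!}$, indexed by multi-indices $\mathbf i$, are orthonormal in $L^2(\gamma)$ (Bargmann, 1961). By translation invariance, the functions $e^{-|x-a|^2/2}(x-a)^{\mathbf i}/\sqrt{\mathbf i!}$ form an orthonormal basis of $\mathcal H$ for each $a\in\mathcal X$.

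Hence each $f\in\mathcal H$ has a unique entire *representative at $a$*, denoted $F^a$, with $f(a+y)=e^{-|y|^2/2}F^a(y)$. It has real Taylor coefficients. If $G^a$ represents $g$, then
$$\langle f,g\rangle_k=\int F^a\,\overline{G^a}\,d\gamma,\qquad|F^a(z)|\le\|f\|_k\,e^{|z|^2/2},\qquad F^0(z)=e^{a\cdot z-|a|^2/2}F^a(z-a).\tag{8}$$

**Truncation.** Set
$$b=27\cdot256,\qquad\kappa=b^2/2,\qquad D=e^{\kappa d/\ell^2}.$$
Given $\varepsilon\in(0,1)$, put $m=\lfloor\log_b(D/\varepsilon)\rfloor$. For an interior point $a$, let $P$ be the Taylor polynomial of $F^a$ at the origin of total degree $m$. Let $\tilde f\in\mathcal H$ be the function represented at $a$ by $P$. It is an orthogonal projection of $f$, so $\|\tilde f\|_k=\|P\|_2\le1$.

For $x\in\mathcal X$ we have $|x-a|^2\le d/\ell^2$. Cauchy–Schwarz gives
$$|f(x)-\tilde f(x)|^2\le\sum_{i>m}\frac{|x-a|^{2i}}{i!}\le b^{-2(m+1)}D^2\le\varepsilon^2.\tag{9}$$

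Taylor expansion at a single point is a known approximation method for very smooth classes (see Vybíral, 2014). We use it to keep all queries near a good point.

**Lemma 9.** *Let $z\in\mathbb C^d$ and $\eta>0$. For every $f$ with $\|f\|_k\le1$, the value $P(z)$ can be computed to within $\eta$ from $(m+1)^2$ queries at distance at most $\varepsilon$ from $a$. The query points do not depend on $f$.*

*Proof.* Write $z=u+\mathrm iv$ with $u,v\in\mathbb R^d$, and expand $\varphi(s,t)=F^a(su+tv)=\sum_{p,q}\varphi_{pq}s^pt^q$. Then $P(z)=\sum_{p+q\le m}\varphi_{pq}\mathrm i^q$. For small real $s$ and $t$, one query gives
$$\varphi(s,t)=e^{|su+tv|^2/2}f(a+su+tv).$$
As $\tau\to0$, the divided differences of $\varphi$ on the grid $\tau\{0,\dots,m\}^2$ converge to the coefficients $\varphi_{pq}$. The convergence is uniform in $f$, because Eq. (8) and Cauchy's estimates bound the derivatives of $\varphi$ near the origin. Take $\tau$ small enough. $\square$

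We refer to one such computation as a *call*. A call provides $P(z)$, or $\tilde f(x)$, or, by Eq. (8), one value of the representative of $\tilde f$ at $0$.

The cost of a call does not depend on its accuracy. The procedures below make calls in batches whose points are fixed before the batch starts. They then evaluate finitely many continuous functions of the returned values, which lie in a known bounded set. These functions can therefore be evaluated to any prescribed accuracy. We analyze exact calls and leave a positive margin for this error.

**Algorithm 1 (Phased local exploration).** Start from the center $a_0$ of the cube. For $j=1,2,\dots$:

1. Set $\varepsilon=\varepsilon_j=2^{-j}$ and $a=a_{j-1}$. These determine $m=m_j$ and $\tilde f$.
2. Let $\mathcal N_j$ be the set of cell centers of the uniform grid with $\lceil h\sqrt d/\varepsilon\rceil$ cells per side. It is an $\varepsilon$-net of interior points.
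3. Using calls, estimate $\tilde f$ on all of $\mathcal N_j$ to within $\varepsilon$, with failure probability at most $\varepsilon$.
4. Let $a_j$ be a point of $\mathcal N_j$ with the largest estimate.

Step 3 will use the maximum variance design, in which $x_t$ maximizes $\sigma(\cdot\,;\mathbf X_{t-1})$. Along this design the maximal standard deviation is non-increasing. Lemma 5 with $\alpha=1/2$ and $\alpha=1/5$ gives
$$\max_x\sigma(x;\mathbf X_n)\le\min\big\{S_{1/2}^d\,n^{-1/2},\ S_{1/5}^{5d/2}\,n^{-2}\big\}.\tag{10}$$

**Lemma 10.** *Let $M\ge1$. Suppose that Step 3 can be carried out with at most $C(M/\varepsilon_j)\ln(2|\mathcal N_j|/\varepsilon_j)$ calls, for every $j$, every interior $a$, and every $\|f\|_k\le1$. Then $\mathcal R^{\rm ran}\le Cd^5M$.*

*Proof.* If Step 3 succeeds, then by Eq. (9) the estimates are within $2\varepsilon_j$ of $f$. The point $a_j$ then has regret at most $5\varepsilon_j$. If Step 3 fails, this regret is at most $2$. The expected regret of $a_j$ is thus at most $7\varepsilon_j$, whatever happened in earlier phases. The same bound holds for $a_0$ with $\varepsilon_0=1$.

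Every query in phase $j$ is within $\varepsilon_j$ of $a_{j-1}$. If $n_j$ is a deterministic bound on the number of calls, the expected regret of that phase is at most
$$15\,\varepsilon_j(m_j+1)^2n_j\le C(d+j)^2\varepsilon_jn_j.$$

Use the assumed procedure for $j\le C_1d$, where $C_1$ is chosen below. In these phases $\ln(2|\mathcal N_j|/\varepsilon_j)\le Cd^2$, so their total cost is at most $Cd^5M$.

In later phases, interpolate $\tilde f$ on the maximum variance design. By Eqs. (2) and (10), accuracy $\varepsilon_j/2$ requires at most $e^{C_2d}2^{j/2}$ calls, where $C_2$ depends only on $\ell_{\min}$. These phases cost at most
$$C\sum_{j>C_1d}(d+j)^2e^{C_2d}2^{-j/2}.$$
This is bounded by a constant once $C_1$ is large enough in terms of $C_2$. $\square$

We also use the standard median-of-means estimator. Let $Y$ be real with $\mathbb EY^2\le v$. Form $\lceil8\ln(1/\delta)\rceil$ independent averages, each of $\lceil4v/\eta^2\rceil$ copies of $Y$. By the inequalities of Chebyshev and Hoeffding, their median is within $\eta$ of $\mathbb EY$ with probability at least $1-\delta$. For a complex variable with real mean, we apply this to the real part.

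### A.4 Proof of Theorem 2

We need the following result of Dolbeault et al. (2023, Theorem 1). There is a universal integer $c_0$ with this property. Take any separable RKHS whose kernel has finite trace in $L^2(\rho)$, with eigenvalues $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$. Over linear algorithms that use $c_0n$ function values, the infimum of the worst-case squared $L^2(\rho)$ error on the unit ball is at most $n^{-1}\sum_{i>n}\lambda_{(i)}$.

Take the eigenpairs of Lemma 7 with $\alpha=1/3$, and write $S=S_{1/3}$. Let $\psi_j$ be the representative of $e_j$ at $0$, and put $\psi_J=\bigotimes_i\psi_{j_i}$. In dimension one, define
$$w(z)=\sup_{x\in[-h,h]}\Big(\sum_j\lambda_j^{-1/6}|e_j(x)||\psi_j(z)|\Big)^2,\qquad W=\int_{\mathbb C}w\,d\gamma,\qquad\Gamma=SW^{1/4}.$$
The representative of $k_0$ at $0$ is $\sum_je_j(0)\psi_j=1$. Hence $w\ge1$ and $\Gamma\ge1$.

*Step 1: $\Gamma<\Lambda_{\rm det}$.* We must show that $W<S^2$. Put $u_j(x)=\lambda_j^{-1/3}|e_j(x)|$ and $v_j(z)=\lambda_j^{1/6}|\psi_j(z)|$, so that $w(z)=\sup_x\langle u(x),v(z)\rangle^2$ in $\ell^2$. By Eq. (3),
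$$|u(x)|^2\le S,\qquad\int|v|^2d\gamma=S.$$
Thus $w\le S|v|^2$. It suffices to prove strict inequality on a nonempty open set.

Since the kernel is positive, the integral operator on $L^2(\rho_1)$ has a nonnegative top eigenfunction $\phi$. We may take $e_1$ proportional to $\int k(\cdot,y)\phi(y)\rho_1(dy)$. Then $u_*:=\min_xu_1(x)>0$. Choose $\eta>0$ such that
$$\eta\sqrt S+\sqrt{S-u_*^2}<\sqrt S.$$

The open set $\Omega=\{z:v_1(z)<\eta v_2(z)\}$ is nonempty. Otherwise $\psi_2/\psi_1$ would extend to a bounded entire function. By Liouville's theorem it would be constant, which contradicts orthonormality. For $z\in\Omega$, separating the first coordinate gives
$$\sup_x\langle u(x),v(z)\rangle\le\Big(\eta\sqrt S+\sqrt{S-u_*^2}\Big)|v(z)|<\sqrt S\,|v(z)|.$$
This proves $W<S^2$.

*Step 2: interpolation.* We now implement Step 3 of Algorithm 1. Put $n=\lceil4\Gamma^d/\varepsilon\rceil$. Eq. (3) gives $\lambda_{(i)}\le(S^d/i)^3$, so $n^{-1}\sum_{i>n}\lambda_{(i)}\le S^{3d}/(2n^3)$. By the cited theorem, there are $c_0n$ points such that every function in the unit ball that vanishes at them has squared $L^2(\rho)$ norm at most $S^{3d}/n^3$.

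Evaluate $\tilde f$ at these points by calls. Let $g$ be $\tilde f$ minus its posterior mean, and write $g=\sum_Jg_Je_J$. Then
$$\sum_Jg_J^2\le1,\qquad\sum_J\lambda_Jg_J^2\le S^{3d}/n^3.$$
It remains to estimate $g$. Define $\theta$ by $\theta^{1/3}=S^{2d}W^{-d/2}/n$. The eigenvalues above $\theta$ contribute little: by Cauchy–Schwarz and Eq. (3),
$$\Big|\sum_{\lambda_J>\theta}g_Je_J(x)\Big|^2\le\frac{S^{3d}}{n^3}\sum_{\lambda_J>\theta}\frac{e_J(x)^2}{\lambda_J}\le\frac{S^{4d}}{n^3\theta^{1/3}}=\frac{\Gamma^{2d}}{n^2}.\tag{11}$$

*Step 3: Monte Carlo for the remaining part.* Let $G$ be the representative of $g$ at $0$. Since the posterior mean is known, one further call evaluates $G$ at any point. Put $K_x=\sum_{\lambda_J\le\theta}e_J(x)\psi_J$. Then
$$\sum_{\lambda_J\le\theta}g_Je_J(x)=\int G\,\overline{K_x}\,d\gamma.$$
Inserting the factors $(\theta/\lambda_J)^{1/6}\ge1$ into the sum that defines $K_x$ gives
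$$|K_x(z)|^2\le\theta^{1/3}\prod_{i=1}^dw(z_i).$$

Draw $Z$ with density $p(z)=W^{-d}\prod_iw(z_i)$ relative to $\gamma$. The variable $G(Z)\overline{K_x(Z)}/p(Z)$ has the required mean. Its second moment is at most
$$\theta^{1/3}W^d\|G\|_2^2\le\Gamma^{2d}/n.$$
Apply median of means, with the same samples for all $x\in\mathcal N_j$. With $Cn\ln(2|\mathcal N_j|/\varepsilon)$ calls, all these integrals are estimated to within $\Gamma^d/n$ with probability at least $1-\varepsilon$.

Together with Eq. (11), the total error is at most $2\Gamma^d/n\le\varepsilon/2$. All points can be drawn before the first call, and the remaining $\varepsilon/2$ absorbs the call errors. Lemma 10 with $M=\Gamma^d$ completes the proof. $\square$

### A.5 Proofs of the upper bounds in Theorem 3 and of Corollary 4

The holomorphic hypercontractive inequality of Janson (1983) states that $\|F(\sqrt{2/p}\,\cdot)\|_p\le\|F\|_2$ for every holomorphic polynomial $F$ on $\mathbb C^d$ and every $p\ge2$. Homogeneous components are orthogonal, so a holomorphic polynomial $Q$ of degree at most $m$ satisfies
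$$\|Q\|_p\le(p/2)^{m/2}\|Q\|_2.\tag{12}$$

With samples from $\gamma$, this bounds the variance of $P\overline Q$ by $4^m$ for unit-norm polynomials. That factor would multiply the sample size and change the base of the regret. The next lemma makes the exponential cost additive. Its proof uses a sparse version of the optimality condition for log-optimal portfolios (Bell and Cover, 1980), and a defensive mixture (Hesterberg, 1995).

**Lemma 11 (Adaptive importance sampling).** *Let $P,Q_1,\dots,Q_L$ be polynomials on $\mathbb C^d$ with real coefficients and degree at most $m$. Suppose the $Q_l$ are known and $\|P\|_2\le1$. Let $n\ge1$ and $\delta\in(0,1)$. From $C(b^m+n)\ln(2L/\delta)$ evaluations of $P$, one can estimate each $\int P\overline{Q_l}\,d\gamma$ to within $\|Q_l\|_2/\sqrt n$, simultaneously with probability at least $1-\delta$.*

*Proof.* Discard the zero polynomials and normalize so that $\|Q_l\|_2=1$. Put $w_l=|Q_l|^2$ and $H=27^m$. Hölder's inequality and Eq. (12) give
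$$\int|P|^2w_l^2\,d\gamma\le27^m,\qquad\int|P|^4w_l^2\,d\gamma\le256^m.\tag{13}$$
For a tuple $I=(l_1,\dots,l_H)\in\{1,\dots,L\}^H$, define
$$p_I=\frac12+\frac1{2H}\sum_{i=1}^Hw_{l_i},\qquad V(I,l)=\int\frac{|P|^2w_l}{p_I}\,d\gamma.$$
Each $p_I$ is a probability density relative to $\gamma$, and $p_I\ge1/2$.

*Step 1: a good tuple exists.* Choose $I$ to maximize $\int|P|^2\ln p_I\,d\gamma$, and fix $l$. Replacing $l_i$ by $l$ changes $p_I$ by $\Delta_i=(w_l-w_{l_i})/(2H)$. Both densities are at least $1/2$, so Taylor's theorem gives
$$\ln(p_I+\Delta_i)-\ln p_I\ge\Delta_i/p_I-2\Delta_i^2.$$
We also have
$$\sum_i\Delta_i\ge\frac{w_l}2-p_I,\qquad\Delta_i^2\le\frac{w_l^2+w_{l_i}^2}{4H^2}.$$
Multiply the Taylor bound by $|P|^2$, integrate, and sum over $i$. Maximality and Eq. (13) yield
$$0\ge\tfrac12V(I,l)-\|P\|_2^2-27^m/H.$$
Hence $V(I,l)\le4$ for every $l$.

*Step 2: a pilot sample finds one.* Under $\gamma$, each variable $|P|^2w_l/p_I$ has second moment at most $4\cdot256^m$. There are $L^{H+1}$ pairs $(I,l)$. By median of means and a union bound,
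$$C\,256^m(H+1)\ln(2L/\delta)\le Cb^m\ln(2L/\delta)$$
common samples estimate every $V(I,l)$ to within $1/2$, with probability at least $1-\delta/2$. Allow a further error of $1/2$ for inexact calls. Let $\hat I$ minimize the largest estimate over $l$. On the event of success, $\max_lV(\hat I,l)\le6$.

*Step 3: estimation.* Draw fresh samples $Z$ with density $p_{\hat I}$. The variable $P(Z)\overline{Q_l(Z)}/p_{\hat I}(Z)$ has mean $\int P\overline{Q_l}\,d\gamma$ and second moment $V(\hat I,l)\le6$. Median of means with $Cn\ln(2L/\delta)$ samples gives accuracy $1/\sqrt n$ for all $l$, with failure probability at most $\delta/2$. $\square$

**Proof of the first upper bound in Theorem 3.** We again implement Step 3 of Algorithm 1. Put $n=\lceil2\Lambda_{\rm ran}^d/\varepsilon\rceil$, and evaluate $\tilde f$ by calls on the maximum variance design $\mathbf X_n$. This determines $\Pi_n\tilde f$.

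For $x\in\mathcal N_j$, let $Q_x$ be the degree-$m$ Taylor polynomial of the representative of $(I-\Pi_n)k_x$ at $a$. It is known to the learner. Since $P$ has degree at most $m$, Eqs. (8) and (10) give
$$\tilde f(x)-(\Pi_n\tilde f)(x)=\int P\,\overline{Q_x}\,d\gamma,\qquad\|Q_x\|_2\le\sigma(x;\mathbf X_n)\le\Lambda_{\rm ran}^d/\sqrt n.$$
Lemma 11 with $\delta=\varepsilon$ estimates all these integrals to within $\Lambda_{\rm ran}^d/n\le\varepsilon/2$. The remaining $\varepsilon/2$ absorbs the call errors. Since $b^m\le D/\varepsilon$, the number of calls is at most
$$C\,\frac{\Lambda_{\rm ran}^d+D}\varepsilon\,\ln(2|\mathcal N_j|/\varepsilon).$$
Apply Lemma 10 with $M=\Lambda_{\rm ran}^d+e^{\kappa d/\ell^2}$. $\square$

**Proof of the last claim of Theorem 3 and of Corollary 4.** Let $\ell\ge1$, so that $h\le1/2$, and let $\alpha\in\{1/3,1/2\}$. Eq. (2) gives $S_\alpha\le1+h^{2\alpha}+O(h^{4\alpha})$. The uniform measure on $\{-h,h\}$ has eigenvalues $(1\pm e^{-2h^2})/2$, which gives $S_\alpha\ge1+h^{2\alpha}-O(h^2)$. Since $h^2\le h^{4\alpha}$,
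$$\ln\Lambda_{\rm det}=\frac3{2(2\ell)^{2/3}}+O(\ell^{-4/3}),\qquad\ln\Lambda_{\rm ran}=\frac1{2\ell}+O(\ell^{-2}),$$
with absolute constants. In particular, $\Lambda_{\rm ran}\ge e^{\kappa/\ell^2}$ for all $\ell$ above an absolute constant $\ell_0$. This completes Theorem 3. Substituting the two expansions into Theorems 1 and 3, with $\ell_{\min}=1$, gives Corollary 4. $\square$
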